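# Optimal Architectures for the Hopfield Model

Claude

*Autonomous unpublished manuscript*

We consider the Hopfield model with $m$ patterns on an arbitrary graph of large degree, with nonnegative synaptic weights. We prove two results. (1) If $m$ exceeds the spectral radius of the graph by a fixed factor, the network has no retrieval state, stable or metastable, at any temperature. In particular, no wiring with $d$ synapses per neuron stores more than $(1+o(1))d$ patterns. (2) This bound is attained on every regular graph with few four-cycles, and missed by a fixed factor on every graph with many four-cycles at each vertex. This characterizes the optimal vertex-transitive architectures. The main tool is a system of mean-field relations that holds on every graph, without any assumption of replica symmetry.

**KEY WORDS:** Hopfield model; storage capacity; network architecture; spectral radius; cavity method.

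## 1. INTRODUCTION

Let $G$ be a graph on $\{1,\dots,N\}$ with adjacency matrix $A$. The Hopfield model on $G$ has the Hamiltonian

$$H_N(\sigma)=-\frac12\sum_{i,j}W_{ij}\sum_{\mu=0}^{m}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j \tag{1.1}$$

The $\xi_i^\mu$ are independent symmetric signs. The pattern to be recalled is $\xi^0$, and since $m=m(N)\to\infty$ we call $m$ the number of patterns. The weights $W_{ij}=W_{ji}$ are deterministic, vanish unless $ij$ is an edge, and satisfy

$$0\le W_{ij}\le C_0/m,\qquad \sum_jW_{ij}\le C_0 \tag{1.2}$$

for some constant $C_0$. The basic example is $W=A/d$, where $d$ is the maximal degree and $m/d\to\alpha\in(0,\infty)$.

On the complete graph this is Hopfield's model [10]. Amit, Gutfreund and Sompolinsky [2] predicted that it stores about $0.138N$ patterns. Newman [15] proved that the patterns are surrounded by energy barriers when $m/N$ is small, and the limiting free energy was recently identified by Ali et al. [1]. Bovier and Gayrard treated random graphs of mean degree $d$. They obtained energy barriers for small $m/d$ [5], and showed that the free energy is that of the Curie–Weiss model when $m/d\to0$ [6]. The latter paper argues for studying more general graphs, since a large network cannot be fully wired. This leads to the question addressed here: with $d$ synapses per neuron, how many patterns can be stored, and where should the synapses be placed?

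The physics literature suggests an answer. A sparse random graph should store $d$ patterns [8, 23]. On other graphs, replica-symmetric calculations indicate that closed loops amplify the noise caused by the other patterns, so that graphs without short loops should be best [7, 9, 19]. The rigorous results for general graphs that we know of are lower bounds [12, 14]. For independent couplings, Nishimori's gauge inequality [16] gives upper bounds; see Pei [17] for the exact ferromagnetic boundary of the Sherrington–Kirkpatrick model. The couplings in (1.1) are not independent, and in the presence of short loops their dependence cannot be neglected.

We now fix the notion of retrieval. Let $\nu$ be a symmetric probability measure on $[-1,1]$ whose support contains $1$. Ising neurons correspond to the uniform measure on $\{-1,1\}$, and other choices describe neurons with a graded response. For $\beta>0$ and $a<1$ put

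$$F_N(a)=\frac1N\,\mathbb E\ln\int_{\{\xi^0\cdot\sigma\ge aN\}}e^{-\beta H_N(\sigma)}\,\nu^{\otimes N}(d\sigma) \tag{1.3}$$

This function is nonincreasing. We say that the network *retrieves* if $F_N(a)-F_N(b)\to0$ for some $0\le a<b<1$. In words, when the overlap with the pattern is constrained to be at least $a$, it costs no free energy to stay away from the constraint. This includes metastable retrieval.

Let $\lambda=\lambda(N)$ be the largest eigenvalue of $A$. It is at most the maximal degree.

**Theorem 1.** Suppose that $\theta\equiv\limsup(\lambda/m)^{1/2}<1$. Then for all $W$ satisfying (1.2), all $\nu$ and $\beta$, and all $0\le a<b<1$,

$$\liminf_{N\to\infty}\,[F_N(a)-F_N(b)]\ge\frac{1-\theta}{2}\,(b^2-a^2) \tag{1.4}$$

**Remark.** Theorem 1 excludes the other usual forms of equilibrium or metastable memory. By (1.4) and self-averaging, a field $h$ along the pattern produces an overlap $O(h)$. Thus there are no Gibbs states associated with the patterns, of the kind constructed in [6]. There are also no barriers in Newman's sense. Indeed, suppose that the energy of Ising configurations with overlap $a$ exceeds $H_N(\xi^0)+cN$ with probability tending to one. By Lemma 2.1(ii) below, the same holds with $c/2$ for overlaps in some interval $[a,b]$, and the network then retrieves for large $\beta$.

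Whether the bound is attained is decided by the closed walks of length four.

**Theorem 2.** (i) For every $\kappa>0$ there is $c>0$ with the following property. If all degrees are at most $d$, if $(A^4)_{jj}\ge\kappa d^3$ for all $j$, and if $m\ge(1-c)d$, then $\liminf[F_N(a)-F_N(b)]>0$ for all $0\le a<b<1$, whatever $W$, $\nu$ and $\beta$ are.

(ii) Let $G$ be $d$-regular with $\operatorname{tr}A^4=o(Nd^3)$. Let $W=A/d$ and $m/d\to\alpha\in(0,1)$. Then the Ising network retrieves whenever $1<\beta<\alpha^{-1/2}$.

For a sequence of graphs of maximal degree $d\to\infty$, let $\alpha_c$ be the supremum of those $\alpha$ for which the network with $m=\lfloor\alpha d\rfloor$ retrieves for some $W$, $\nu$ and $\beta$.

**Corollary.** Every such sequence has $\alpha_c\le1$. A sequence of vertex-transitive graphs has $\alpha_c=1$ if and only if $\operatorname{tr}A^4=o(Nd^3)$.

**Remark.** Hypercubes, nearest-neighbor tori of growing dimension, and all regular graphs of girth at least five are therefore optimal. No expansion is needed. Complete graphs, complete bipartite graphs, and tori of fixed dimension in which each neuron is joined to all others within a given distance are not optimal. Proposition 4.1 gives a version of Theorem 2(ii) for irregular graphs. We do not determine $\alpha_c$ when it is smaller than one, and we make no claim about trapping by barriers of height $o(N)$.

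Theorems 1 and 2(i) are deduced from the following result, which takes most of the work. We write $\operatorname{Av}$ for the average over $j=1,\dots,N$. For sequences of vectors, $s_j\approx t_j$ means $\operatorname{Av}|s_j-t_j|\to0$, and $s_j\lesssim t_j$ means $\operatorname{Av}(s_j-t_j)_+\to0$.

**Theorem 3.** Let $0\le a<b<1$ and $h>0$ satisfy $\liminf[F_N(a)-F_N(b)]<\beta h(b-a)$, and fix an integer $l\ge0$. Along a subsequence there exist numbers $x_j\in[-1,1]$, $q_j\in[0,1]$, $\chi_j\in[0,\beta]$, and odd $C^1$ functions $U_j:\mathbb R\to[-1,1]$ with $0\le U_j'\le\beta$, with the following properties. Put $\chi=\operatorname{diag}(\chi_j)$ and

$$K=\sum_{i=0}^l(W\chi)^iW,\qquad h_j=h+(Wx)_j,\qquad r_j=m\sum_kK_{jk}^2q_k \tag{1.5}$$

and let $Y_j$ be Gaussian with mean $h_j$ and variance $r_j$. Then $\liminf\operatorname{Av}x_j\ge a$ and

$$x_j\approx\mathbb EU_j(Y_j),\qquad\chi_j\approx\mathbb EU_j'(Y_j),\qquad\mathbb EU_j(Y_j)^2\lesssim q_j \tag{1.6}$$

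**Remark.** With $U_j=\tanh(\beta\,\cdot)$, $l=\infty$, and equality in the last relation, these are the replica-symmetric equations of [2] on a general graph; compare [7, 19]. Here any breaking of replica symmetry is absorbed in the unknown functions $U_j$.

Theorem 3 is proved in Section 2. Sections 3 and 4 contain the proofs of Theorems 1 and 2. Some uniform estimates on the patterns are proved in an appendix.

## 2. MEAN-FIELD RELATIONS ON AN ARBITRARY GRAPH

We first select a Gibbs state in which the overlap with every sufficiently stable function of the disorder is deterministic. This uses the classical idea of selecting states at points of differentiability of the pressure [11]. We then apply the cavity method to the stable part of the magnetization only. The cavity fields are built in the spirit of Bolthausen's iteration [4].

Multiplying $\sigma_j$ and all $\xi_j^\mu$ by $\xi_j^0$, we assume from now on that $\xi^0=(1,\dots,1)$, and we put $\bar\sigma=\operatorname{Av}\sigma_j$. Let $\xi$ be the $N\times m$ array of the other patterns, and let $g$ be an independent $N\times m$ array of standard Gaussian variables. The disorder $\omega=(\xi,g)$ has rows $\omega_j=(\xi_j,g_j)$ and columns $(\xi^\mu,g^\mu)$.

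For an array $X$ and a vector $v$, let $X[v]$ be the array with rows $v_jX_j$. Let $X_\Gamma$ be $X$ with the columns outside $\Gamma$ set to zero, and put $X:Y=\sum_jX_j\cdot Y_j$. Euclidean norms are written $|\cdot|$.

Let $\mathscr M$ be the class of sequences of deterministic $N\times N$ matrices with entries $O(1/m)$ and with bounded absolute row and column sums. It contains $W$. It is closed under sums, products, transposition, and multiplication by bounded diagonal matrices.

**Lemma 2.1.** Let $M,M'\in\mathscr M$, and let each of $X,Y$ be of the form $\xi_\Gamma$ or $g_\Gamma$ with $\Gamma$ deterministic. Let $v,w$ range over $[-1,1]^N$.

(i) $R_j\equiv\sup_v|(MX[v])_j|$ satisfies $\mathbb P(R_j>C+t)\le e^{-cm(1+t^2)}$ for $t\ge0$.

(ii) Let $\Delta(t)=N^{-1}\sup\{|X[v]:MY[w]|:\operatorname{Av}|v_j|\le t\}$. Then $\Delta(1)$ has bounded moments, $\mathbb P(\Delta(1)\le C)\to1$, and $\limsup\mathbb E\Delta(t)\le Ct^{1/8}$.

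(iii) For each $\eta>0$ there is a deterministic set of $e^{o(N)}$ vectors such that, with probability tending to one, every vector of the form $p_j=(MX[v])_j\cdot(M'Y[w])_j$ or $p_j=(Mv)_j$ is within $\eta$ of this set in the norm $\operatorname{Av}|p_j|$.

The proof is in the appendix. For the rest of this section, limits are taken along a free ultrafilter along which $\lim[F_N(a)-F_N(b)]<\beta h(b-a)$.

Consider a sequence of measurable functions $F(\omega)$ with values in normed spaces and with $\mathbb E\|F\|^2$ bounded. We call it *robust* if for every $\eta>0$ there are $t>0$ and events $\mathscr B_N$, with $\lim\mathbb P(\mathscr B_N)\ge1-\eta$, such that

$$\|F(\omega)-F(\omega')\|\le\eta\qquad\text{for }\omega,\omega'\in\mathscr B_N,\quad\operatorname{dist}(\omega,\omega')\le tN$$

Here $\operatorname{dist}$ counts the rows that differ. We use the norm $\operatorname{Av}|\varphi_j|$ for vectors, $(\operatorname{Av}|Z_j|^2)^{1/2}$ for arrays, and the supremum of the norms for families.

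Robustness is preserved by linear combinations and by approximation in mean. Apply Lemma 2.1(ii) to $M$, $M^T$ and $M^TM$, separating the rows in which $\omega$ and $\omega'$ differ. It follows that the array $MX[v]$, the vector $(Y_j\cdot(MX[v])_j)_j$, and the vectors in (iii) are robust, uniformly in $v,w$. They remain robust when $v,w$ are replaced by bounded robust vectors. In particular $H_N(\sigma)/N$ is robust, uniformly in $\sigma$.

**Lemma 2.2.** If $(F_\tau)$ is a robust family of $e^{o(N)}$ real functions, then $\mathbb E\max_\tau|F_\tau-\mathbb EF_\tau|\to0$.

*Proof.* At a cost $\eta$ in mean, truncate the $F_\tau$ at a level $L\ge1$. Take $t$ and $\mathscr B_N$ corresponding to $\eta/L$. By Lusin's theorem we may assume that $\mathscr B_N$ is compact and the $F_\tau$ are continuous on it. Put

$$\tilde F_\tau(\omega)=\min\Big\{L,\ \inf_{\omega'\in\mathscr B_N}\Big[F_\tau(\omega')+\frac{2L}{tN}\operatorname{dist}(\omega,\omega')\Big]\Big\} \tag{2.1}$$

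Then $|\tilde F_\tau-F_\tau|\le\eta$ on $\mathscr B_N$, so $\lim\mathbb E\max_\tau|\tilde F_\tau-F_\tau|\le3\eta$. Changing one row changes $\tilde F_\tau$ by at most $2L/tN$. The bounded differences inequality and a union bound finish the proof. ∎

We now confine the overlap. Choose $a<a'<a''<b$ with $\lim[F_N(a)-F_N(b)]<\beta h(b-a'')$. Let $\mathscr G^0$ be the probability measure whose density with respect to $\nu^{\otimes N}$ is proportional to the exponential of

$$-\beta H_N(\sigma)+\beta hN\bar\sigma+\beta\varepsilon\,g:W\xi[\sigma]-C_1N(a'-\bar\sigma)_+ \tag{2.2}$$

By Lemmas 2.1 and 2.2, the following bounds on unnormalized weights hold with probability tending to one:

- the set $\{\bar\sigma\ge b\}$ has weight at least $\exp N[F_N(b)+\beta hb-C\varepsilon]$;
- the set $\{a\le\bar\sigma<a''\}$ has weight at most $\exp N[F_N(a)+\beta ha''+C\varepsilon]$;
- the set $\{\bar\sigma<a\}$ has weight at most $\exp N[C-C_1(a'-a)]$.

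We fix $\varepsilon>0$ small and $C_1$ large, so that $\mathscr G^0(\bar\sigma<a'')\le e^{-cN}$ with probability tending to one. The Gaussian term in (2.2) will provide a stability inequality in Proposition 2.7.

Next we introduce the test vectors. Sequences of random vectors with $\mathbb E\operatorname{Av}\varphi_j^2$ bounded, modulo null sequences, form a Hilbert space (an ultraproduct) with norm $\|\varphi\|^2=\lim\mathbb E\operatorname{Av}\varphi_j^2$. Let $\Pi_k$ be the orthogonal projection on the span of the functions of at most $k$ columns. Call $\varphi$ *tame* if $\|\varphi-\Pi_k\varphi\|\to0$ as $k\to\infty$.

Let $\varphi^\delta$ be obtained by resampling each column independently with probability $\delta$. The Hoeffding decomposition gives

$$\mathbb E|\varphi-\varphi^\delta|^2=2\sum_k\big(1-(1-\delta)^k\big)\,\mathbb E|(\Pi_k-\Pi_{k-1})\varphi|^2$$

So $\varphi$ is tame if and only if $\|\varphi-\varphi^\delta\|\to0$ as $\delta\downarrow0$. Let $\mathscr H$ be the closed subspace of vectors that are both robust and tame.

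**Lemma 2.3.** Let $\varphi\in\mathscr H$.

(i) If the deterministic functions $\vartheta_j$ are uniformly bounded and uniformly Lipschitz, then $(\vartheta_j(\varphi_j))_j\in\mathscr H$.

(ii) If $\varphi$ is bounded, integrating out a deterministic set of rows or columns gives an element of $\mathscr H$.

(iii) Suppose $\varphi$ is bounded and does not depend on the columns in $\Gamma$. Let $M\in\mathscr M$ and $X\in\{\xi_\Gamma,g_\Gamma\}$. Then $\psi_j=\xi_j\cdot(MX[\varphi])_j$ defines an element of $\mathscr H$, and $\|\psi\|\le C\|\varphi\|$. The constant depends only on the bounds on $M$.

*Proof.* Part (i) follows from the second description of tameness.

In (ii), the integration commutes with $\Pi_k$, which gives tameness. For robustness take $\mathscr B_N$ corresponding to $\eta^2$. With limiting probability at least $1-\eta$, the conditional probability of $\mathscr B_N$ given the remaining variables is at least $1-\eta$. Two such configurations are compared by using the same values of the integrated variables.

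In (iii), the terms $\xi_j^\mu X_k^\mu\varphi_k$ with $k\ne j$ and $\mu\in\Gamma$ are orthogonal. Since $m\sum_jM_{jk}^2$ and $m|M_{jj}|$ are bounded, the norm bound follows, even for unbounded $\varphi$. Replacing $\varphi$ by $\Pi_k\varphi$ puts $\psi$ in the range of $\Pi_{k+1}$, so $\psi$ is tame. Its robustness was noted above. ∎

**Proposition 2.4.** There are functions $\Psi(\omega,\sigma)$ and a vector $n\in\mathscr H$ with $|n_j|\le1$ such that the following holds. We have $\sup|\Psi|=o(N)$, and changing one pair $(\omega_j,\sigma_j)$ changes $\Psi$ by $o(1)$, uniformly. Let $\langle\cdot\rangle$ denote the mean under $\mathscr G\propto e^\Psi\mathscr G^0$, and put $\mathbf E=\mathbb E\langle\cdot\rangle$. Then:

(i) $\lim\mathbf E\operatorname{Av}\sigma_j\varphi_j=\lim\mathbb E\operatorname{Av}n_j\varphi_j$ for every $\varphi\in\mathscr H$.

(ii) Let $(\psi^\tau)$ be a robust family of $e^{o(N)}$ vectors, such that each deterministic choice $\tau=\tau(N)$ gives an element of $\mathscr H$ of norm at most $C$. Then $\mathbf E\max_\tau(\psi^\tau\cdot\sigma-\mathbf E\,\psi^\tau\cdot\sigma)=o(N)$.

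*Proof.* Put $\Lambda_N(\varphi)=N^{-1}\mathbb E\ln\int e^{\varphi\cdot\sigma}d\mathscr G^0$. The quotient $\Lambda_N(t\varphi)/t$ is nondecreasing in $t$, and

$$s(\varphi)=\lim_{t\downarrow0}\ \lim_N\Lambda_N(t\varphi)/t$$

is convex and 1-Lipschitz on $\mathscr H$. A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set [3]. Let $\varphi^0$ be such a point, and let $n\in\mathscr H$ be the gradient there.

Given $\eta>0$, truncate $\varphi^0$ and apply (2.1) to the family $\varphi^0\cdot\sigma/N$, indexed by $\sigma$. This gives a bounded function $\tilde F(\omega,\sigma)$, with increments $O(1/N)$ in each pair $(\omega_j,\sigma_j)$, such that $\lim\mathbb E\sup_\sigma|\tilde F-\varphi^0\cdot\sigma/N|\le\eta$. Take $\Psi=tN\tilde F$, with $t$ so small that $|\Psi|/N$ and the increments of $\Psi$ are at most $\eta$. By convexity, $\langle\Psi\rangle\ge\ln\int e^\Psi d\mathscr G^0$. Hence $\lim\mathbf E\,\varphi^0\cdot\sigma/N\ge s(\varphi^0)-2\eta$. We now let $\eta$ tend to zero sufficiently slowly with $N$.

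Since $\Psi=o(N)$, Jensen's inequality gives $\lim\mathbf E\,\varphi\cdot\sigma/N\le s(\varphi)$ for all $\varphi\in\mathscr H$. Equality holds at $\varphi^0$. The linear functional on the left is thus a subgradient of $s$ at $\varphi^0$, which proves (i). It follows that $n$ is the orthogonal projection of $\langle\sigma\rangle$ on $\mathscr H$. Truncation to $[-1,1]$ preserves $\mathscr H$ and does not increase the distance to $\langle\sigma\rangle$, so we may take $|n_j|\le1$.

For (ii), let $D\ge0$ be the limit of the expectation in question, divided by $N$. For fixed $\delta,t>0$, Jensen's inequality and Lemma 2.2 give

$$s(\varphi^0)+\delta D\le\max_\tau\Big[\frac{\Lambda_N(t(\varphi^0+\delta\psi^\tau))}{t}-\frac\delta N\,\mathbf E\,\psi^\tau\cdot\sigma\Big]+o(1)$$

This remains true if $t=t(N)\to0$ slowly. Let $\psi\in\mathscr H$ be the corresponding maximizer. By monotonicity in $t$ and by (i),

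$$\delta D\le s(\varphi^0+\delta\psi)-s(\varphi^0)-\delta\,(n,\psi)_{\mathscr H}$$

The right side is $o(\delta)$, uniformly over $\|\psi\|\le C$. Hence $D=0$. ∎

We define $x_j=\mathbf E\sigma_j$, $q_j=\mathbb En_j^2$ and $h_j=h+(Wx)_j$. Since $\Psi=o(N)$, we still have $\mathbb E\mathscr G(\bar\sigma<a'')\to0$. In particular $\lim\operatorname{Av}x_j\ge a$.

Fix $\eta>0$. Let $n^\Gamma$ be $n$ with the columns in $\Gamma$ integrated out. Since $n$ is tame, there is a partition of the columns into a bounded number of classes $\Gamma$ such that

$$\tilde q_j\equiv\sum_\Gamma\frac{|\Gamma|}{m}\,\mathbb E(n_j^\Gamma)^2\qquad\text{satisfies}\qquad\lim\operatorname{Av}|q_j-\tilde q_j|\le\eta \tag{2.3}$$

Indeed, a random partition into sufficiently many classes has this property on average. For $M\in\mathscr M$ define the arrays

$$u=W\xi[\sigma],\qquad\tilde u=u+\varepsilon Wg,\qquad Z(M)=\sum_\Gamma M\xi_\Gamma[n^\Gamma]$$

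Let $Z$ be $Z(M)$ or $Mg$. Khintchine's inequality gives $\mathbb E(Z_j^\mu)^4\le C/m^2$, and hence

$$\mathbb E|Z_j|^4\le C,\qquad\mathbb E\max_\mu(Z_j^\mu)^4\le C/m \tag{2.4}$$

**Lemma 2.5.** (i) Each of the quantities $p_j=(Wσ)_j$, $p_j=|Z_j|^2$ and $p_j=\tilde u_j\cdot Z_j$ satisfies $\operatorname{Av}\mathbf E|p_j-\mathbf Ep_j|\to0$.

(ii) Let $Z=Z(M)$, and let $\hat Z_j$ be $Z_j$ with $\xi_j$ integrated out. Then $\operatorname{Av}\mathbb E|Z_j-\hat Z_j|^2\to0$, and the vector $y_j=\xi_j\cdot\hat Z_j$ belongs to $\mathscr H$.

*Proof.* (i) We treat $u_j\cdot Z_j$ and $(Wg)_j\cdot Z_j$ separately. Each quantity is then a finite sum of vectors covered by Lemma 2.1(iii). So, for any $\delta>0$, it lies with high probability within $\delta$ of a deterministic set of $e^{o(N)}$ vectors $p'$. Let $\tau$ range over the sign vectors $\tau_j=\operatorname{sign}(p_j'-\mathbf Ep_j)$. On the same event,

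$$\operatorname{Av}|p_j-\mathbf Ep_j|\le\max_\tau\operatorname{Av}\tau_j(p_j-\mathbf Ep_j)+2\delta$$

The complementary event contributes $o(1)$, by Lemma 2.1(i). If $p$ does not depend on $\sigma$, Lemma 2.2 applies. Otherwise $\sum_j\tau_jp_j=\psi^\tau\cdot\sigma$, where $\psi^\tau=W\tau$ or $\psi_k^\tau=\xi_k\cdot(W\operatorname{diag}(\tau)Z)_k$. This family is robust, because $p$ is robust uniformly in $\sigma$. By Lemma 2.3(iii), Proposition 2.4(ii) applies.

(ii) Partition the rows at random into $k$ classes $I$, and let $n^I$ and $n^{I\Gamma}$ denote the corresponding conditional expectations. For $j\in I$, obtain $\tilde Z_j$ from $Z_j$ by replacing $n^\Gamma$ with $n^{I\Gamma}$ and $M_{jj}$ with zero. By the law of large numbers, $m\sum_{j\in I}M_{ji}^2\le C/k+o(1)$ for all but $o(N)$ indices $i$. Orthogonality then gives, for a typical partition,

$$\lim\operatorname{Av}\mathbb E|Z_j-\tilde Z_j|^2\le\frac Ck\sum_I\|n-n^I\|^2$$

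The right side tends to zero as $k\to\infty$, because $n$ is bounded and robust. Since $\tilde Z_j$ does not depend on $\xi_j$, the first claim follows. Moreover,

$$\mathbb E(y_j-\xi_j\cdot\tilde Z_j)^2=\mathbb E|\hat Z_j-\tilde Z_j|^2\le\mathbb E|Z_j-\tilde Z_j|^2$$

The vector $(\xi_j\cdot\tilde Z_j)_j$ lies in $\mathscr H$ by Lemma 2.3, and $\mathscr H$ is closed. ∎

We turn to the cavity computation. Apart from its last term, (2.2) depends on $\sigma_j$ and $\xi_j$ only through

$$\beta\sigma_j\,[h+(W\sigma)_j+\xi_j\cdot\tilde u_j]$$

Here $\tilde u_j$ involves neither $\sigma_j$ nor $\omega_j$. Define the measure $\mathscr G_{j,s}$ by making three changes in $\mathscr G$: replace $h+(W\sigma)_j$ in this expression by the number $s$, set $\sigma_j=0$ in the last term of (2.2), and give $(\omega_j,\sigma_j)$ a fixed value in $\Psi$.

For bounded $s$ these changes are uniformly bounded, and so is $d\mathscr G_{j,s}/d\mathscr G$. For $s=h_j$ they tend to zero in probability, on average over $j$. This uses Lemma 2.5(i) and the fact that $\bar\sigma\ge a''$ with high probability. Therefore

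$$\operatorname{Av}\mathbf E\,|d\mathscr G_{j,h_j}/d\mathscr G-1|\to0 \tag{2.5}$$

Let $f_j(s)$ be the mean of $\sigma_j$ under $\mathscr G_{j,s}$. Since $\nu$ is symmetric, $f_j(s)$ is odd under $(s,\xi_j)\mapsto(-s,-\xi_j)$. Its derivative is $\beta$ times the variance of $\sigma_j$. We put $\chi_j=\mathbb Ef_j'(h_j)\in[0,\beta]$. By (2.5), $x_j\approx\mathbb Ef_j(h_j)$.

**Lemma 2.6.** Let $Z$ be $Z(M)$ or $Mg$, and put $c_j=\mathbf E\,\tilde u_j\cdot Z_j$ and $\zeta_j=\mathbb E|Z_j|^2$. Let $Z^\circ$ be $Z$ with the diagonal of $M$ removed. Then

$$\mathbf E\,\sigma_j\,\xi_j\cdot Z_j^\circ\approx\chi_jc_j \tag{2.6}$$

If $Z=Z(M)$, then for every $s\in\mathbb R$ and $\vartheta\in C_c^\infty(\mathbb R)$,

$$\mathbb E\,f_j(s)\,[y_j\vartheta(y_j)-\zeta_j\vartheta'(y_j)]\approx c_j\,\mathbb E\,f_j'(s)\vartheta(y_j) \tag{2.7}$$

*Proof.* For a symmetric sign $\epsilon$ and a smooth function $\phi$,

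$$|\mathbb E\epsilon\phi(\epsilon)-\mathbb E\phi'(\epsilon)|\le2\sup_{[-1,1]}|\phi''|$$

We apply this to each $\xi_j^\mu$. We have $\partial f_j/\partial\xi_j^\mu=\beta\operatorname{Cov}(\sigma_j,\sigma_j\tilde u_j^\mu)$, with the covariance taken under $\mathscr G_{j,s}$. Put $R_j=\sup_\sigma|\tilde u_j|$. For $\xi_j^\mu\in[-1,1]$, the second derivative is at most $Ce^{4\beta R_j}\int(\tilde u_j^\mu)^2d\mathscr G_{j,s}$ in absolute value.

The $\mu$th component of $Z_j^\circ$ does not depend on $\xi_j^\mu$. Summing over $\mu$, we obtain

$$\mathbb E\,f_j(s)\,\xi_j\cdot Z_j^\circ=\beta\,\mathbb E\operatorname{Cov}(\sigma_j,\sigma_j\,\tilde u_j\cdot Z_j^\circ)+O\big(\mathbb E\,e^{4\beta R_j}R_j^2\max_\mu|Z_j^{\circ\mu}|\big)$$

The error vanishes by Lemma 2.1(i) and (2.4). By Lemma 2.5(i) we may replace $\tilde u_j\cdot Z_j^\circ$ with $c_j$. Now take $s=h_j$. Since $\xi_j\cdot Z_j^\circ$ is bounded in $L^2$, (2.5) gives (2.6).

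For (2.7), repeat the computation with $f_j(s)\vartheta(y_j)$ in place of $f_j(s)$ and $\hat Z_j$ in place of $Z_j^\circ$. Differentiating $\vartheta$ produces the additional term $f_j(s)\vartheta'(y_j)|\hat Z_j|^2$, in which Lemma 2.5 lets us replace $|\hat Z_j|^2$ with $\zeta_j$. The additional error is $O(\mathbb E|\hat Z_j|^2\max_\mu|\hat Z_j^\mu|)$. It vanishes because $\hat Z$ also satisfies (2.4). ∎

The next proposition says that loops can only increase the noise. It is here that the signs of the weights matter.

**Proposition 2.7.** For $Z=Z(K)$, with $K$ as in (1.5), we have $\zeta_j\lesssim c_j$.

*Proof.* For $M,M'\in\mathscr M$ put

$$(M,M')=\lim\frac mN\operatorname{tr}M^TM'$$

$$\gamma(M)=\lim\operatorname{Av}\mathbf E\,\tilde u_j\cdot Z(M)_j,\qquad\gamma'(M)=\varepsilon^{-1}\lim\operatorname{Av}\mathbf E\,\tilde u_j\cdot(Mg)_j$$

Both functionals are linear and bounded by $C(M,M)^{1/2}$. By symmetry of $W$,

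$$\operatorname{Av}u_j\cdot Z(M)_j=\operatorname{Av}\sigma_j\,\xi_j\cdot Z(WM)_j$$

By Proposition 2.4(i), the diagonal of $WM$ contributes $\operatorname{Av}m(WM)_{jj}\tilde q_j+o(1)$ to the expectation. The rest is given by (2.6). Also $\mathbb E\,(Wg)_j\cdot Z(M)_j=0$, because $Z(M)^\mu$ does not depend on $g^\mu$. The same computation applies to $\gamma'$, where the first term comes from $\mathbb E\,(Wg)_j\cdot(Mg)_j$ and the diagonal contributes nothing. With $Q=\operatorname{diag}(\tilde q_j)$, we obtain

$$\gamma(M)=(WQ,M)+\gamma(\chi WM),\qquad\gamma'(M)=(W,M)+\gamma'(\chi WM) \tag{2.8}$$

We want to iterate the first equation. To control the remainder we first show that

$$\gamma'(M)\ge(W,M)\qquad\text{if }M\in\mathscr M\text{ is positive semidefinite} \tag{2.9}$$

The difference of the two sides is $\varepsilon^{-1}\lim\operatorname{Av}\mathbf E\,g_j\cdot(Mu)_j$. In the $j$th term we may replace $\mathscr G$ by $\mathscr G_{j,h_j}$. Indeed, the error is $N^{-1}\mathbf E\,g[w]:MW\xi[\sigma]$ with $w_j=d\mathscr G_{j,h_j}/d\mathscr G-1$, and this vanishes by (2.5) and Lemma 2.1(ii).

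The measure $\mathscr G_{j,h_j}$ depends on $g_j$ only through the factor $\exp(\beta\varepsilon g_j\cdot u_j)$. Integrate by parts in $g_j$, and return to $\mathscr G$ using (2.5) and Lemma 2.1(i). The difference becomes

$$\beta\lim\frac1N\sum_\mu\mathbb E\operatorname{tr}\big(M\operatorname{Cov}_{\mathscr G}(u^\mu)\big)\ge0$$

This proves (2.9).

Let $T=\chi^{1/2}W\chi^{1/2}$, with eigenvalues $t_i$. Let $\varrho$ be the weak limit of $(m/N)\sum_it_i^2\delta_{t_i}$, a finite measure with compact support. For a polynomial $\pi$ put $M_\pi=\chi^{1/2}T\pi(T)\chi^{1/2}\in\mathscr M$. Then

$$(M_\pi,M_\pi)\le\beta^2\int\pi^2d\varrho,\qquad(W,M_\pi)=\int\pi\,d\varrho,\qquad\chi WM_\pi=M_{t\pi}$$

Hence $\gamma'(M_\pi)=\int\pi k\,d\varrho$ for some $k\in L^2(\varrho)$, and (2.8) says that $(1-t)k(t)=1$ for $\varrho$-almost all $t$. In particular $\varrho(\{1\})=0$.

The matrix $M_{t\pi^2}$ is positive semidefinite. So (2.9) gives

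$$\int\pi(t)^2\,\frac{t^2}{1-t}\,\varrho(dt)\ge0$$

for every polynomial $\pi$. Thus $\varrho$ has no mass in $[1,\infty)$. Its odd moments are nonnegative, because $T$ has nonnegative entries. It therefore has no mass below $-1$ either, and is carried by $[-1,1)$.

Now let $M$ have nonnegative entries. Iterate (2.8) $L\ge l+2$ times and drop nonnegative terms. This gives

$$\gamma(M)\ge(KQ,M)+\gamma(\chi^{1/2}T^{L-1}\chi^{1/2}WM)$$

Average this over $L'$ consecutive values of $L$. The last term is then at most $C\|\pi\|_{L^2(\varrho)}$ in absolute value, where $\pi$ is the corresponding average of the powers $t^{L-2}$. As $L'\to\infty$, this average tends to zero boundedly on $[-1,1)$. Hence $\gamma(M)\ge(KQ,M)$.

Finally, $\zeta_j=m\sum_kK_{jk}^2\tilde q_k$ by orthogonality. The choice $M=\operatorname{diag}(\mathbb 1_{\{c_j<\zeta_j\}})K$ proves the proposition. ∎

*Proof of Theorem 3.* Take $Z=Z(K)$. Each $f_j$ lies in the set $\mathscr K$ of $C^1$ functions $f:\mathbb R\to[-1,1]$ such that $0\le f'\le\beta$ and $f'$ is $8\beta^2$-Lipschitz. This set is convex, and compact for locally uniform convergence of $(f,f')$.

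Put $\rho_j=c_j/\zeta_j$ if $\zeta_j\ge\eta$, and $\rho_j=0$ otherwise. These numbers are bounded. Let $Y_j'$ be Gaussian with mean $h_j$ and variance $\rho_j^2\zeta_j$. We claim that there are odd $U_j\in\mathscr K$ such that, with $\varphi_j=U_j(h_j+\rho_jy_j)$,

$$x_j\approx\mathbb EU_j(Y_j'),\qquad\chi_j\approx\mathbb EU_j'(Y_j'),\qquad\mathbf E\sigma_j\varphi_j\approx\mathbb E\varphi_j^2\approx\mathbb EU_j(Y_j')^2 \tag{2.10}$$

If $\zeta_j<\eta$, take $U_j=\mathbb Ef_j$. Among the other sites, discard $o(N)$ so that the errors in (2.5), Lemma 2.5 and (2.7) tend to zero uniformly in $j$, for countable dense sets of $s$ and $\vartheta$. It suffices to find a suitable $U$ along an arbitrary sequence $j=j(N)$ of remaining sites.

Along such a sequence, $(c_j,\zeta_j)\to(c,\zeta)$ with $\zeta>0$, and $(f_j,y_j)$ converges in law to a pair $(f,y)$. Given everything but $\xi_j$, the variable $y_j$ is a sum of independent signs. Its coefficients are uniformly small by (2.4), and its variance tends to $\zeta$. So $y$ is centered Gaussian with variance $\zeta$.

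Put $\bar f(s,y)=\mathbb E[f(s)\mid y]$. The limit of (2.7) states that $\zeta\,\partial_y\bar f=c\,\partial_s\bar f$ in the sense of distributions. Hence $\bar f(s,y)=U(s+cy/\zeta)$ for some $U\in\mathscr K$, for almost all $y$ and all $s$. The symmetry of $f_j$ gives $\bar f(-s,-y)=-\bar f(s,y)$, so $U$ is odd. This proves (2.10).

By Lemmas 2.3 and 2.5, $\varphi$ belongs to $\mathscr H$, also after multiplication by deterministic signs. Proposition 2.4(i) therefore gives

$$\mathbf E\sigma_j\varphi_j\approx\mathbb En_j\varphi_j\le\tfrac12(q_j+\mathbb E\varphi_j^2)$$

Together with (2.10), this shows that $\mathbb EU_j(Y_j')^2\lesssim q_j$.

It remains to change the variance to $r_j$. Where $\rho_j^2\zeta_j>r_j$, convolve $U_j$ with a centered Gaussian of variance $\rho_j^2\zeta_j-r_j$. This preserves the first two expectations in (2.10) and does not increase the third. At the other sites, Proposition 2.7 and (2.3) give $\lim\operatorname{Av}(r_j-\rho_j^2\zeta_j)_+\le C\eta$. Changing the variance there costs $O(\sqrt\eta)$ on average. Since $\eta$ is arbitrary, a diagonal subsequence satisfies (1.6). ∎∎

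## 3. A UNIVERSAL BOUND ON THE CAPACITY

In this section we prove Theorem 1. The key property of the functions $U_j$ is that they are odd. The second term in the following inequality will be needed only in Section 4.

**Lemma 3.1.** There is an absolute constant $c_0>0$ with the following property. Let $U$ be odd, $C^1$ and Lipschitz, and let $Y$ be Gaussian with mean $h\ne0$ and variance $r$. Put $D=\mathbb EU(Y)/h$ and $X=\mathbb EU'(Y)$. Then

$$r\,[D^2+c_0(D-X)^2]\le\mathbb EU(Y)^2 \tag{3.1}$$

*Proof.* We may assume $r>0$. Put $y=Y/\sqrt r$, $s=h/\sqrt r$ and $t=s^2$. Comparing the density at $y$ and $-y$ gives the Nishimori identity $\mathbb E\phi(y)=\mathbb E\phi(y)\tanh(sy)$ for odd $\phi$. Together with Gaussian integration by parts, it yields

$$\sqrt r\,D=\mathbb E\,U(Y)\frac{\tanh(sy)}s,\qquad\sqrt r\,(D-X)=\mathbb E\,U(Y)\big[(s+s^{-1})\tanh(sy)-y\big]$$

Let $\psi(t)=\mathbb E\tanh^2(sy)=\mathbb E\tanh(sy)$. Then $\psi\le1$, $\psi(t)<\mathbb E\,sy\tanh(sy)=t$, and $\psi(t)=t-t^2+O(t^3)$. So $1-\psi(t)/t\ge2c_0\min(t,1)$ for some $c_0>0$.

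The two functions multiplying $U(Y)$ have second moments $\psi/t$ and $(1+t)[(1+t)\psi/t-1]$. The latter is at most $2\min(t,1)$. The Cauchy–Schwarz inequality now gives (3.1). ∎

Suppose that the hypothesis of Theorem 3 holds with $a>0$, and take $l=1$. Define $D_j\in[0,\beta]$ and $X_j$ from $U_j$ and $Y_j$ as in the lemma, and put

$$\hat D_j=[D_j^2+c_0(D_j-X_j)^2]^{1/2}$$

Let $\eta=\eta(N)\to0$ sufficiently slowly. Call $j$ *active* if

$$h_j\ne0,\qquad D_j\ge\sqrt\eta,\qquad|X_j-\chi_j|\le\eta,\qquad\mathbb EU_j(Y_j)^2\le(1+\eta)q_j \tag{3.2}$$

At all other sites set $D_j=\hat D_j=0$. We still have $x_j\approx D_jh_j$. This is clear where one of the first two conditions fails, and the third fails at only $o(N)$ sites. Where the fourth fails, $\mathbb EU_j^2\le2\eta^{-1}(\mathbb EU_j^2-q_j)_+$, whose average tends to zero.

At active sites $q_j>0$, and (3.1) gives

$$\sum_{k\text{ active}}m\hat D_jK_{jk}^2\hat D_k\,\frac{q_k}{\hat D_k}\le\hat D_jr_j\le(1+\eta)\frac{q_j}{\hat D_j}$$

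By the Schur test, every unit vector $w$ satisfies

$$m\sum_{j,k}\hat D_j\hat D_kK_{jk}^2\,w_jw_k\le1+\eta \tag{3.3}$$

From now on let $T_{jk}=(D_jD_k)^{1/2}W_{jk}$. Let $\theta_N=\|T\|$, and let $w$ be a unit eigenvector for $\theta_N$ with nonnegative entries.

**Lemma 3.2.** $(1-\theta_N)a\le\beta h+o(1)$.

*Proof.* Put $D=\operatorname{diag}(D_j)$ and $z=D^{1/2}(h\mathbf1+Wx)$. Then $x=D^{1/2}z+e$ with $|e|=o(\sqrt N)$. Hence $z=Tz+D^{1/2}(h\mathbf 1+We)$, and so $(1-\theta_N)|z|\le(h+o(1))\sqrt{\beta N}$. On the other hand, $\sqrt\beta\,|z|\ge|x|-|e|\ge(a-o(1))\sqrt N$. ∎

*Proof of Theorem 1.* The matrix $T$ is supported on the edges of $G$, and $K\ge W$ entrywise. By the Cauchy–Schwarz inequality and (3.3),

$$\theta_N^2\le\Big(\sum_{j,k}T_{jk}^2w_jw_k\Big)\Big(\sum_{j,k}A_{jk}w_jw_k\Big)\le(1+\eta)\frac\lambda m$$

By Lemma 3.2, the hypothesis of Theorem 3 therefore implies $\beta h\ge(1-\theta)a$. In other words,

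$$\liminf\,[F_N(a)-F_N(b)]\ge(1-\theta)\,a\,(b-a)$$

This is trivially true for $a=0$ as well. Summing over finer and finer subdivisions of $[a,b]$ gives (1.4). ∎∎

## 4. THE ROLE OF SHORT LOOPS

The first part of Theorem 2 follows from the case of near equality in the last proof.

*Proof of Theorem 2(i).* Suppose that $\liminf[F_N(a)-F_N(b)]=0$. By monotonicity we may assume $a>0$. Theorem 3 applies for every $h>0$, so by Lemma 3.2 we can arrange that $\theta_N\ge1-c$. We take $N$ so large that $\eta\le c$. All implied constants below are absolute.

On the oriented edges put

$$\pi_{jk}=A_{jk}w_jw_k/d,\qquad t_{jk}=d\,T_{jk},\qquad\hat t_{jk}=d\,(\hat D_j\hat D_k)^{1/2}W_{jk}\ge t_{jk}$$

Then $\sum\pi_{jk}\le1$ and $\sum\pi_{jk}t_{jk}\ge1-c$. Since $K=W+W\chi W$, (3.3) gives

$$(1-c)\sum\pi_{jk}\hat t_{jk}^{\,2}+\Xi\le1+c,\qquad\Xi\equiv m\sum_{j,k}\hat D_j\hat D_k(W\chi W)_{jk}^2w_jw_k$$

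Compare this with $(\sum\pi t)^2\le\sum\pi\cdot\sum\pi\hat t^{\,2}$. We find

$$\Xi=O(c),\qquad\sum\pi_{jk}=1-O(c),\qquad\sum\pi_{jk}\big[(t_{jk}-1)^2+(\hat t_{jk}-1)^2\big]=O(c) \tag{4.1}$$

The second relation implies $\sum A_{jk}(w_j-w_k)^2/d=O(c)$. So the three measures $\pi_{jk}$, $A_{jk}w_j^2/d$ and $A_{jk}w_k^2/d$ differ by $O(\sqrt c)$ in total variation.

Give a walk $(j,i,k)$ of length two the weight $w_j^2/d^2$. Call it good if, on both of its edges, the values of $t$ and $\hat t$ and the ratio of the values of $w$ at the endpoints are within $c^{1/4}$ of one. By Chebyshev's inequality, the other walks have total weight $O(\sqrt c)$.

On a good walk, $\hat D_i/D_i\le(\hat t_{ji}/t_{ji})^2=1+O(c^{1/4})$. For small $c$, the definition of $\hat D_i$ and (3.2) then give $\chi_i\ge D_i/2$. Consequently $w_k\ge w_j/2$ and

$$\hat D_j^{1/2}W_{ji}\chi_iW_{ik}\hat D_k^{1/2}\ge\frac{t_{ji}t_{ik}}{d^2}\,\frac{\chi_i}{D_i}\ge\frac1{4d^2}$$

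Let $p_{jk}=(A^2)_{jk}/d^2\le1/d$, and let $p_{jk}'$ be the part of $p_{jk}$ that comes from good walks. By assumption $\sum_kp_{jk}^2\ge\kappa/d$. Therefore

$$\Xi\ge\frac m{32}\sum_{j,k}w_j^2\,(p'_{jk})^2\ge\frac m{32}\sum_{j,k}w_j^2\Big[p_{jk}^2-\frac2d(p_{jk}-p_{jk}')\Big]\ge\frac m{32d}\big(\kappa-O(\sqrt c)\big)$$

This contradicts (4.1) if $c$ is small enough in terms of $\kappa$. ∎

We prove the second part in a more general form. From now on the neurons are Ising spins, and $V$ is the matrix with entries $V_{jk}=\beta^2mW_{jk}^2$.

**Proposition 4.1.** Suppose that $m\operatorname{tr}W^4=o(N)$ and $\limsup\|V\|<1$. Suppose also that there are vectors $z\in[0,1]^N$ with $\liminf N^{-1}(\beta z\cdot Wz-|z|^2)>0$. Then $F_N(-1)-F_N(b)\to0$ for some $b>0$.

In the setting of Theorem 2(ii) we have $\|V\|\to\beta^2\alpha<1$, and we can take $z=\mathbf1$. More generally, suppose that the degrees are $O(\lambda)$, that $\operatorname{tr}A^4=o(N\lambda^3)$, and that some $z\in[0,1]^N$ with $|z|^2\ge cN$ satisfies $z\cdot Az\sim\lambda|z|^2$. Taking $W=A/\lambda$, we see that the threshold $m=\lambda$ of Theorem 1 is exact for these graphs too.

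The proof compares the model with a spin glass on $G$ at high temperature. Let $J_{jk}=J_{kj}$, $j<k$, be independent centered Gaussian variables of variance $mW_{jk}^2$, independent of $\xi$. Put

$$E_J(\sigma)=\sum_{j<k}J_{jk}\sigma_j\sigma_k,\qquad\Phi(y)=\mathbb E\ln\int e^{\beta E_J(\sigma)+y\cdot\sigma}\,d\nu^{\otimes N}$$

$$S(x)=\inf_{y\in\mathbb R^N}[\Phi(y)-y\cdot x],\qquad\Theta_N=\sup_{x\in[0,1]^N}\Big[S(x)+\frac\beta2\,x\cdot Wx\Big]$$

The function $\Phi$ is convex, and even in each coordinate. So $S$ is concave, with maximum $S(0)=\Phi(0)$. We will show that both free energies in Proposition 4.1 equal $\Theta_N/N+o(1)$.

**Lemma 4.2.** Under the assumptions of Proposition 4.1 the following hold, uniformly in $y$.

(i) Let $x=\nabla\Phi(y)$. Under the joint law of $J$ and a sample $\sigma$ from the Gibbs measure with field $y$, we have $\bar\sigma-\operatorname{Av}x_j\to0$ in probability, and $\sigma\cdot W\sigma$ has mean $x\cdot Wx+o(N)$.

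(ii) If the $y_j'$ are independent random variables with $\mathbb E(y_j')^2=y_j^2$, then $\mathbb E\Phi(y')\le\Phi(y)+o(N)$.

(iii) $\Theta_N\ge\Phi(0)+cN$ for some $c>0$ and all large $N$.

*Proof.* In this proof $\langle\cdot\rangle$ refers to the spin glass. We begin with a covariance recursion of the kind used in [24]. For $v\in\mathbb R^N$, let $s_j(v)$ be the supremum of $\mathbb E\operatorname{Cov}(\sigma_j,v\cdot\sigma)^2$ over all induced subsystems containing $j$ and all deterministic fields.

Let $J_j$ be the $j$th row of $J$. Let $\phi(J_j)$ be the Gibbs mean of $\sum_{k\ne j}v_k\sigma_k$ given $\sigma_j=1$. The mean given $\sigma_j=-1$ is $\phi(-J_j)$, so

$$\operatorname{Cov}(\sigma_j,v\cdot\sigma)=(1-\langle\sigma_j\rangle^2)\Big[v_j+\frac{\phi(J_j)-\phi(-J_j)}2\Big]$$

Conditioning on $\sigma_j$ gives a subsystem with shifted fields. The Gaussian Poincaré inequality therefore yields $\mathbb E\operatorname{Var}_{J_j}\phi\le(Vs)_j$. The mean square of the odd part of $\phi$ is at most its variance. Hence $s_j\le C_\eta v_j^2+(1+\eta)(Vs)_j$ for every $\eta>0$. For small $\eta$ we conclude that

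$$s_j(v)\le C\sum_kR_{jk}v_k^2,\qquad R=\sum_{i\ge0}(1+\eta)^iV^i$$

The matrix $R$ has bounded norm. Its off-diagonal entries are $O(1/m)$, because the entries of $V$ and the squared norms of its rows are $O(1/m)$. Thus, in every subsystem,

$$\mathbb E\operatorname{Cov}(\sigma_j,\sigma_k)^2\le C/m\qquad(j\ne k) \tag{4.2}$$

Next, $\langle v\cdot\sigma\rangle$ is a convex combination of the two numbers $\pm v_j+\phi(\pm J_j)$. The Efron–Stein inequality gives

$$\operatorname{Var}\langle v\cdot\sigma\rangle\le C\sum_j\big(v_j^2+(Vs)_j\big)\le C\sum_{j,k}R_{jk}v_k^2$$

For $v=\mathbf1$ this is $O(N)$. Summed over the rows $v$ of $W$, it is $O(N/m)$. Together with (4.2), this proves (i).

For (ii), let $\langle\cdot\rangle'$ denote the Gibbs mean with the site $j$ removed. Put $\sigma_k^\circ=\sigma_k-\langle\sigma_k\rangle'$, and

$$Y=\beta\sum_kJ_{jk}\langle\sigma_k\rangle',\qquad a_\pm=\Big\langle\exp\Big(\pm\beta\sum_kJ_{jk}\sigma_k^\circ\Big)\Big\rangle'\ge1$$

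Given the other couplings, $Y$ is a centered Gaussian variable. Put $c(\sigma,\sigma')=\sum_kV_{jk}\sigma_k^\circ\sigma_k'^\circ$, a bounded function. By (4.2), for two independent replicas $c(\sigma,\sigma')$ tends to zero in $L^2$. So does $c(\sigma,\sigma)-\bar c$, where $\bar c=\langle c(\sigma,\sigma)\rangle'$. Computing the first two moments of $a_\pm$ with respect to $J_j$, we find that $a_\pm-e^{\bar c/2}\to0$ in $L^2$. Consequently, uniformly in $j$ and $y$,

$$\Phi(y)=\mathbb E\ln\cosh(y_j+Y)+(\text{a term not involving }y_j)+o(1) \tag{4.3}$$

$$\mathbb E\,|\langle\sigma_j\rangle-\tanh(y_j+Y)|=o(1) \tag{4.4}$$

The function $\tanh''$ is odd, and nonpositive on $[0,\infty)$. Convolution with a centered Gaussian preserves these properties. So $t\mapsto\mathbb E\tanh(t+Y)$ is concave on $[0,\infty)$ and vanishes at zero. Hence $\mathbb E\ln\cosh(t+Y)$ is a concave function of $t^2$. Replacing $y_j'$ by $y_j$ one site at a time, and using (4.3) and Jensen's inequality, we obtain (ii).

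For (iii), take $y=tz$ with $t>0$ small. Let $Q_j$ be the maximum of $\mathbb E\langle\sigma_j\rangle^2$ over induced subsystems. Since (4.4) holds in each of them, $Q_j\le t^2+(VQ)_j+o(1)$. Hence $\operatorname{Av}Q_j\le Ct^2+o(1)$. By (4.4) again, the vector $x=\nabla\Phi(tz)\in[0,1]^N$ satisfies $\operatorname{Av}|x_j-tz_j|\le Ct^3+o(1)$. Integrating in $t$ and using $S(x)=\Phi(tz)-tz\cdot x$, we get

$$S(x)+\frac\beta2\,x\cdot Wx=\Phi(0)+\frac{t^2}2(\beta z\cdot Wz-|z|^2)+O(t^4N)+o(N)$$

This proves (iii). ∎

We now separate the large eigenvalues of $W$. Given $\delta\in(0,1)$, choose $k$ so that $B=W(1-W^4/C_0^4)^k$ has norm at most $\delta$. Then

$$L\equiv W-B=W^2MW^2$$

where $M$ is a fixed polynomial in $W$. In particular $m\operatorname{tr}L^2$ and $m\operatorname{tr}L$ are $o(N)$. Let $\xi^+$ be the array $\xi$ with the column $\xi^0=\mathbf1$ adjoined, and define

$$-H_N'(\sigma)=E_J(\sigma)+\tfrac12\,\xi^+[\sigma]:L\xi^+[\sigma]$$

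Let $F_N'(a)$ be given by (1.3) with $H_N'$ in place of $H_N$.

**Lemma 4.3.** $|F_N(a)-F_N'(a)|\le C\delta+o(1)$, with $C$ independent of $\delta$.

*Proof.* The contributions of $\xi^0$ to the two Hamiltonians differ by at most $\delta N$. We may also delete the diagonals of $B$ and $L$, which changes $H_N'$ by a constant of order $o(N)$. For the other patterns we interpolate, using the energy

$$\tfrac12\,\xi[\sigma]:W_t\,\xi[\sigma]+\sqrt{1-t}\,E_J(\sigma),\qquad W_t=\sqrt t\,B+L$$

Let $\langle\cdot\rangle$ be the corresponding Gibbs mean on $\{\bar\sigma\ge a\}$. Put

$$p_j^\mu=\sigma_j(B\xi[\sigma])_j^\mu,\qquad s_j^\mu=\sigma_j(W_t\,\xi[\sigma])_j^\mu$$

Neither depends on $\xi_j^\mu$, and $|s_j^\mu|\le C_0+|p_j^\mu|$. The derivative in $t$ of the expected logarithm of the partition function is

$$\frac\beta{4\sqrt t}\sum_{j,\mu}\mathbb E\,\xi_j^\mu\langle p_j^\mu\rangle-\frac{\beta^2}4\sum_{j,k}mW_{jk}^2\big(1-\mathbb E\langle\sigma_j\sigma_k\rangle^2\big) \tag{4.5}$$

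The Gibbs weight depends on $\xi_j^\mu$ through the factor $\exp(\beta\xi_j^\mu s_j^\mu)$. Dropping indices, we claim that

$$\big|\mathbb E\,\xi\langle p\rangle-\beta\,\mathbb E\operatorname{Cov}(p,s)\big|\le C\,\mathbb E\big\langle\delta s^2+\delta^{-1}p^2\mathbb 1_{\{|p|>\delta\}}\big\rangle \tag{4.6}$$

Fix all the disorder except $\xi_j^\mu$. If $|p|\le1$ everywhere, then $s$ is bounded. Integration by parts as in Lemma 2.6 leaves an error at most $C(\langle|p|s^2\rangle+\langle|p|\rangle\langle s^2\rangle)$. Splitting at $|p|=\delta$ gives (4.6). In general, condition the two Gibbs measures, for $\xi_j^\mu=\pm1$, on $\{|p|\le1\}$. This changes the left side by at most $C\,\mathbb E\langle p^2\mathbb 1_{\{|p|>1\}}\rangle$. If that event has probability less than $1/2$ under either measure, the same quantity already bounds the left side. This proves (4.6).

We sum (4.6) over $j$ and $\mu$. Before the diagonals were deleted we had $W_t^2\le W^2$. So Lemma 2.1(ii) gives $\mathbb E\max_\sigma\sum(s_j^\mu)^2\le CN+o(N)$.

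For fixed $\sigma$, the function $[\sum(|p_j^\mu|-\delta/2)_+^2]^{1/2}$ of $\xi$ is convex and $(\delta+o(1))$-Lipschitz. Its mean square is $O(N/m)$, because $\mathbb E(p_j^\mu)^4=O(m^{-2})$. A convex 1-Lipschitz function of independent signs exceeds its mean by $r$ with probability at most $Ce^{-cr^2}$ [21]. A union bound over $\sigma$ gives

$$\mathbb E\max_\sigma\sum_{j,\mu}(p_j^\mu)^2\,\mathbb 1_{\{|p_j^\mu|>\delta\}}\le C\delta^2N+o(N)$$

The errors in (4.6) thus add up to at most $C\delta N+o(N)$.

Finally, put $\tau_j=\sigma_j\sigma_j'$. The sum $\sum_{j,\mu}p_j^\mu(\sigma)s_j^\mu(\sigma')$ is a quadratic form in $\xi$, with operator norm $O(\delta)$ and squared Hilbert–Schmidt norm $O(\delta^2N)$. By (A.1), uniformly in $\sigma$ and $\sigma'$, it is within $O(\delta N)$ of its mean, in expectation. This mean is

$$m\sum_{j,k}B_{jk}(W_t)_{jk}\tau_j\tau_k=\sqrt t\,m\sum_{j,k}W_{jk}^2\tau_j\tau_k+o(N)$$

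since $m\operatorname{tr}L^2=o(N)$. The two terms of (4.5) therefore cancel up to $(C\delta+o(1))N/\sqrt t$, which is integrable in $t$. ∎

*Proof of Proposition 4.1.* We first bound $F_N'(-1)$ from above. Concavity in the squared field will reduce several patterns to one, as it does on the complete graph in [1].

Put $w(\sigma)=W^2\xi^+[\sigma]$, so that the pattern term of $-H_N'$ is $\frac12w:Mw$. Let $\Pi$ be the projection on the eigenvectors of $W^2$ with eigenvalue above $\eta$. If $\eta=\eta(N)\to0$ slowly, then $\Pi$ has rank $o(N/m)$. By (A.1), with probability tending to one, $|w|^2\le CN$ and $|(1-\Pi)w|^2=o(N)$ for all $\sigma$. So $w(\sigma)$ lies within $o(\sqrt N)$ of a deterministic set of $e^{o(N)}$ arrays $w'$, each of norm $O(\sqrt N)$.

Let $Z'$ be the partition function of $H_N'$, and let $Z'(w')$ be the same integral with the extra factor $\exp(-\sqrt N|w-w'|)$. By Gaussian concentration in $J$ and Lemma 2.2,

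$$\mathbb E\ln Z'\le\mathbb E\max_{w'}\ln Z'(w')+o(N)\le\max_{w'}\mathbb E\ln Z'(w')+o(N)$$

Fix a maximizing $w'$. Let $\mathbf E$ denote the joint expectation for the corresponding Gibbs measure, and let $\mathscr I$ be its expected relative entropy with respect to $\nu^{\otimes N}$. Jensen's inequality gives

$$\sqrt N\,\mathbf E|w-w'|\le\mathbb E\ln Z'-\mathbb E\ln Z'(w')=o(N)$$

With the moment bounds of Lemma 2.1, it follows that $\mathbf E|w-\mathbf Ew|^2=o(N)$.

Put $X=\mathbf E\,\xi^+[\sigma]$ and $x_j=|X_j|$. By Bessel's inequality, $x_j\le1$. Since $W$ has nonnegative entries,

$$\mathbf E\,w:Mw=X:LX+o(N)\le x\cdot Wx+\delta N+o(N)$$

Given $y\in\mathbb R^N$, put $y_j'=y_j\,X_j\cdot\xi_j^+/x_j$, or $y_j'=y_j$ if $x_j=0$. These variables are independent, $\mathbb E(y_j')^2=y_j^2$, and $\mathbf E\,y'\cdot\sigma=y\cdot x$. The Gibbs variational principle and Lemma 4.2(ii) give

$$\beta\,\mathbf EE_J-\mathscr I\le\mathbb E\Phi(y')-y\cdot x\le\Phi(y)-y\cdot x+o(N)$$

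Take the infimum over $y$. Since $\mathbb E\ln Z'(w')\le\beta\,\mathbf EE_J-\mathscr I+\frac\beta2\mathbf E\,w:Mw$, we obtain

$$NF_N'(-1)\le\Theta_N+\beta\delta N+o(N) \tag{4.7}$$

For the lower bound, choose $x\in[0,1)^N$ attaining $\Theta_N$ up to $o(N)$. Since $S\le\Phi(0)$, Lemma 4.2(iii) shows that $\operatorname{Av}x_j\ge2b$ for some constant $b>0$. As $\Phi(y)-\sum|y_j|$ is bounded in $y$, there is $y$ with $\nabla\Phi(y)=x$.

In the Gibbs variational principle for $F_N'(b)$, use the spin glass measure with field $y$, conditioned on $\{\bar\sigma\ge b\}$. By Lemma 4.2(i), the conditioning changes its expected energy and entropy by $o(N)$. The unconditioned measure is independent of $\xi$, so under it the other patterns contribute $\frac12m\operatorname{tr}L=o(N)$ to the energy. Using Lemma 4.2(i) once more,

$$NF_N'(b)\ge S(x)+\frac\beta2\,x\cdot Wx-\beta\delta N-o(N)=\Theta_N-\beta\delta N-o(N) \tag{4.8}$$

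Combine (4.7) and (4.8) with Lemma 4.3, and let $\delta\downarrow0$. This proves Proposition 4.1, and with it Theorem 2. ∎∎

## APPENDIX

We prove Lemma 2.1. Besides the contraction principle for Bernoulli averages [13], we use three standard results.

*The Hanson–Wright inequality* [20]. If $X$ is a vector of independent symmetric signs or standard Gaussian variables, and $Q$ is a matrix, then for $s>0$

$$\mathbb P\big(|X\cdot QX-\operatorname{tr}Q|>C(\sqrt s\,\|Q\|_{\rm HS}+s\|Q\|)\big)\le2e^{-s} \tag{A.1}$$

*Grothendieck's factorization* [18]. Let $\|B\|_{\infty\to1}$ be the maximum of $v\cdot Bw$ over $v,w\in[-1,1]^N$. There are probability vectors $\pi,\pi'$ such that, for all $v,w\in\mathbb R^N$,

$$|v\cdot Bw|\le2\|B\|_{\infty\to1}\Big(\sum\pi_kv_k^2\Big)^{1/2}\Big(\sum\pi_k'w_k^2\Big)^{1/2} \tag{A.2}$$

*The Sudakov minoration for Bernoulli processes* [22]. Let $\tau$ be a vector of independent symmetric signs. If $n$ points $p\in[-L,L]^N$ have mutual Euclidean distances at least $r$, then

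$$\mathbb E\max_p\tau\cdot p\ge c\min\big(r\sqrt{\ln n},\ r^2/L\big) \tag{A.3}$$

*Proof of (i).* We have $R_j=\sup_{|e|=1}\sum_k|M_{jk}|\,|X_k\cdot e|$. This is at most twice the maximum over a net of $5^m$ unit vectors $e\in\mathbb R^m$. For fixed $e$, the sum has bounded mean and is subgaussian with variance parameter $C\sum_kM_{jk}^2\le C/m$. A union bound gives (i). ∎

*Proof of (ii).* By bilinearity it suffices to consider extreme points. For fixed $v,w$, the expression $X[v]:MY[w]$ is a quadratic form, whose matrix consists of at most $m$ copies of $\operatorname{diag}(v)M\operatorname{diag}(w)$. Suppose $v$ is supported on a set $I$ with $|I|\le tN$. Then the trace and the squared Hilbert–Schmidt norm are $O(tN)$, and the operator norm is bounded. For $t=1$, (A.1) and a union bound over $4^N$ pairs prove the statements about $\Delta(1)$.

For $t<1$ put $I'=\{k:\sum_{j\in I}|M_{jk}|>\sqrt t\}$. Then $|I'|\le C\sqrt t\,N$. Split $w$ into its parts on $I'$ and off $I'$.

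For the first part there are at most $e^{C\sqrt tN}$ choices of $(I,v,w)$. We use (A.1) with $s=2C\sqrt t\,N$. For the second part, the Schur test bounds the operator norm by $Ct^{1/4}$, and we use $s=3N$. With probability tending to one, both contributions are at most $Ct^{1/4}N$, uniformly in $I,v,w$.

Finally, a vector with $\operatorname{Av}|v_j|\le t^2$ is the sum of a vector supported on at most $tN$ sites and a vector with entries at most $t$ in absolute value. Hence $\limsup\mathbb E\Delta(t^2)\le Ct^{1/4}$. ∎

*Proof of (iii).* For a vector $\tau$ of independent signs,

$$\mathbb E\sup_v\tau\cdot Mv\le\sum_k\Big(\sum_jM_{jk}^2\Big)^{1/2}\le CN/\sqrt m \tag{A.4}$$

By (A.3), this settles the case $p=Mv$.

In the other case, $\tau\cdot p=X[v]:BY[w]$ with $B=M^T\operatorname{diag}(\tau)M'$. Write $(Mv)_j(M'w)_j$ as a difference of squares. The contraction principle and (A.4) then give $\mathbb E\|B\|_{\infty\to1}\le CN/\sqrt m$. Direct computation gives $\mathbb E\|B\|_{\rm HS}^2\le CN/m^2$ and $\mathbb E\,m\sum_k|B_{kk}|\le CN/\sqrt m$. Hence all but a fraction $o(1)$ of the vectors $\tau$ satisfy

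$$\|B\|_{\infty\to1}\le Nm^{-1/4},\qquad\|B\|_{\rm HS}^2\le Nm^{-3/2},\qquad m\sum_k|B_{kk}|\le Nm^{-1/4}$$

For such a $\tau$, delete the indices $k$ at which $\pi_k$ or $\pi_k'$ in (A.2) exceeds $m^{1/8}/N$. There are at most $2Nm^{-1/8}$ of them, and the remaining submatrix of $B$ has norm at most $2m^{-1/8}$. There is an event, of probability tending to one, on which the following statements hold simultaneously for all these $\tau$ and all $v,w$.

1. If $v$ and $w$ vanish at the deleted indices, then $\tau\cdot p=o(N)$. This is (A.1) with $s=3N$ and a union bound over $8^N$ triples.
2. Setting $v$ and $w$ to zero at the deleted indices changes $\sum_j|p_j|$ and $\tau\cdot p$ by $o(N)$. This follows from (ii), applied to $M^TM$ and $M'^TM'$, and the Cauchy–Schwarz inequality.
3. Truncating the $p_j$ at a large constant $L$ changes $p$ by $o(N)$ in $\ell^1$. This follows from (i).

Let $\mathscr P\subset[-L,L]^N$ be the set of all truncated vectors $p$ obtained as $\omega$ ranges over this event and $v,w$ range over the cube. This set is deterministic, and we have shown that $\mathbb E_\tau\sup_{p\in\mathscr P}\tau\cdot p=o(N)$. By (A.3), a maximal $\frac12\eta\sqrt N$-separated subset of $\mathscr P$ has $e^{o(N)}$ elements. It is the required set. ∎
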